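\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A-\arabic{lemma}}
\newtheorem{remark}{Remark}

\title{Robust load sharing by networked manipulators with uncertain dynamics needs weak connectivity, not a spanning tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of mobile manipulators with uncertain dynamics rigidly grasps an unknown object. This paper determines the fixed directed communication graphs on which the team can track a trajectory and share the load in prescribed proportions, so that the internal wrenches vanish. The errors must tend to zero in the unperturbed system, and their time average must tend to zero under all bounded, vanishing grasp discrepancies and disturbances. Each robot senses its own state and contact wrench. It knows its nominal nonsingular kinematics, a bound on the parameters and a common clock. The trajectory is a public smooth signal plus a harmonic part whose coefficients are known only to informed robots. It is proved that the problem is solvable if and only if the graph is weakly connected and at least one robot is informed. Necessity holds among all causal controllers. Sufficiency is obtained with an explicit periodic adaptive controller in which the object takes the place of the missing reverse links. It needs neither persistent excitation of the trajectory nor graph-dependent gains. For set-point tasks with an unknown constant load, a spanning tree with an informed root is shown to be necessary for smooth time-invariant controllers that settle at a nondegenerate equilibrium.
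\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{obots} that hold one rigid object can move it perfectly while pushing against each other. The wrenches that cancel do not appear in the motion, but they waste effort and can damage the object. When the object is unknown, every robot has to learn its part of the load, and the tracking error reveals only the sum of these parts. Communication is the usual remedy. This paper asks exactly which communication graphs make the remedy possible.

\subsection{Related Work}
For known models, load distributions without squeezing and the regulation of internal wrenches are well understood \cite{walker,erhart,rigidity}. For unknown objects, adaptive controllers achieve tracking when every robot knows the trajectory \cite{verginis,culbertson}. A leader can also recruit its followers through the object's motion, under symmetry assumptions on the grasp \cite{ants}.

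The starting point here is the scheme of Ren and Hirche \cite{ren}. They consider uncertain robots, an unknown object and a trajectory known to only part of the team. They assume a directed spanning tree whose root is informed, which is the standard condition for consensus \cite{renbeard}. They point out that small kinematic discrepancies can build up large internal wrenches. They also note that, without persistent excitation, their internal wrench error reaches only a neighborhood of zero \cite[Remark 5]{ren}. This leaves two questions. Can that error be removed in a way that survives such discrepancies? Is the spanning tree needed when the robots are already coupled by the object?

The closest results on the second question concern linear plants. Decentralized integral control can fail under measurement bias, and averaging over an undirected graph repairs it \cite{andreasson}. Periodic feedback can signal through a known plant and thereby remove some decentralized fixed modes \cite{anderson,gong}. Time-invariant stabilization of known linear plants over weakly connected graphs, with a centralized design, is treated in \cite{liu}. Injected signals have also been used to share load among inverters \cite{tuladhar}. The idea of signaling through the plant is due to these works. To the best of our knowledge, the exact graph condition for robust sharing of an unknown load has not been determined.

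The design below also uses the adaptive and composite adaptive laws of Slotine and Li \cite{sl87,sl89}, passivity-based recovery of a reference \cite{bai}, and switching leakage \cite{ioannou}. Agreement between parameter estimates of different robots is studied in \cite{wensing}.

\subsection{Contribution}
Under Assumptions \ref{as:kin}--\ref{as:task}, the following results are proved.
\begin{itemize}
\item[1)] On every weakly connected graph with an informed robot, an explicit controller drives the tracking error and the internal wrenches to zero from every initial state, without persistent excitation. Perturbations that are small on average cause errors that are small on average (Theorem \ref{th:suf}). The informed robot may be unable to send any message.
\item[2)] On a graph that is not weakly connected, every causal controller that is exact without perturbations retains a nonvanishing internal wrench under some vanishing perturbation (Theorem \ref{th:nec}).
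\item[3)] For set-point tasks with an unknown constant load, the graph assumption of \cite{ren} is necessary for smooth time-invariant controllers with a nondegenerate equilibrium (Theorem \ref{th:ti}).
\end{itemize}

The reason is that a link is needed only to \emph{detect} a disagreement. The receiver can report it by applying a modulated wrench, and the sender can read the report in its own tracking error. The main step is to arrange this exchange so that it cancels in the Lyapunov derivative for every orientation of the links.

The scope differs from \cite{ren} in three respects. Kinematic errors are treated as perturbations and are not adapted. The private part of the trajectory is harmonic with known frequencies. The load shares are constant scalars.

\section{Problem Formulation}
\subsection{Preliminaries}
Consider $N\ge2$ robots and an object whose pose has coordinates $x\in\mathbb R^m$, referred to any point of the object. Wrenches are expressed as generalized forces dual to $x$. The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm. The letter $c$ denotes positive constants that may change from line to line.

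\subsection{Kinematics and dynamics of the interconnected system}
The configuration $q_i$ of robot $i$ lies on a smooth manifold, regarded as a closed subset of a Euclidean space. After elimination of the nonholonomic constraints, $\dot q_i=G_i(q_i)v_i$ with a reduced velocity $v_i$. From its nominal kinematics the robot computes the object pose $x_i=h_i(q_i)$ and the velocity $\dot x_i=J_i(q_i)v_i$. The interconnected system is
\begin{align}
M_i\dot v_i+C_iv_i+g_i&=\tau_i-J_i^TF_i+d_{\tau,i},\label{eq:arm}\\
M_o\ddot x+C_o\dot x+g_o&=\textstyle\sum_iF_i+d_o,\label{eq:obj}\\
x_i&=x+d_i.\label{eq:grasp}
\end{align}
Here $\tau_i$ is the input and $F_i$ is the wrench applied to the object. The signals $d_{\tau,i}$ and $d_o$ are disturbances, and $d_i$ is the discrepancy in the closed kinematic chain. All model functions are smooth. The \emph{perturbation}
\[
D=\big(d_o,(d_{\tau,i},d_i,\dot d_i,\ddot d_i)_{i=1}^N\big)
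\]
is measurable and bounded, with $\dot d_i$ absolutely continuous. Initial states are consistent with \eqref{eq:grasp} and its derivative.

\begin{assumption}\label{as:kin}
Preimages of compact sets under $h_i$ are compact. The Jacobian has a smooth right inverse $K_i(q_i)$ with $|K_i|\le c$ and, along every motion, $|\dot K_i|\le c(|v_i|+|\dot x_i|)$.
\end{assumption}

\begin{assumption}\label{as:dyn}
For each robot and for the object, $M$ is symmetric positive definite, $C$ is linear in the velocity, and $\dot M-2C$ is skew-symmetric. The functions $M,C,g$ depend linearly on unknown vectors $\theta_i$ and $\vartheta\in\mathbb R^p$ of norm at most $R$. The regressors defined by
\begin{align*}
M_i(q)b+C_i(q,v)a+g_i(q)&=Y_i(q,v,a,b)\theta_i,\\
M_o(x)b+C_o(x,v)a+g_o(x)&=Y_o(x,v,a,b)\vartheta
\end{align*}
satisfy $|Y_i|,\,|Y_o|,\,|\partial_xY_o|\le c(1+|b|+|v||a|)$.
\end{assumption}

Parameters that satisfy Assumption \ref{as:dyn} are called \emph{admissible}. If $\vartheta$ is admissible, so is the lighter object $\alpha\vartheta$ for $0<\alpha\le1$. Section \ref{sec:ex} gives planar and spatial examples.

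Differentiating \eqref{eq:grasp} twice gives a linear system for $F_1,\dots,F_N$. Its matrix $\operatorname{diag}(J_iM_i^{-1}J_i^T)+1_N1_N^T\otimes M_o^{-1}$ is positive definite. Hence the wrenches and accelerations are smooth functions of the positions, velocities, inputs and $D$.

\subsection{Communication topology}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed directed graph on the robots, without self-loops. An edge $(i,j)$ means that $i$ receives from $j$ without delay, and $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. The graph is \emph{weakly connected} if it is connected when directions are ignored. Put $b_i=1$ if robot $i$ is \emph{informed} and $b_i=0$ otherwise.

\begin{assumption}\label{as:task}
The desired trajectory is
\begin{equation}\label{eq:task}
x_d=r+Ew,\qquad \dot w=Sw,\qquad |w|\le R,
\end{equation}
where $\dim w\ge1$, $S^T=-S$ and $(E,S)$ is observable. The signal $r$ is $C^4$ and is bounded together with its first four derivatives. All robots know $r,E,S,R$ and the time $t$. Only informed robots know $w$. Robot $i$ measures $q_i,v_i,F_i$. It knows its nominal kinematics, the regressors $Y_i,Y_o$ and its share $\beta_i>0$, where $\sum_i\beta_i=1$.
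\end{assumption}

Thus $Ew$ is a private set point or trigonometric polynomial. No richness is required, and $x_d$ may be constant. Let $F_d=Y_o(x_d,\dot x_d,\dot x_d,\ddot x_d)\vartheta$ be the unknown wrench needed on the desired trajectory, and define
\begin{equation}\label{eq:err}
e=|x-x_d|+|\dot x-\dot x_d|+\textstyle\sum_i|F_i-\beta_iF_d|.
\end{equation}
As in \cite{ren}, the internal wrench is $F_{I,i}=F_i-\beta_i\sum_jF_j$. Note that $|F_{I,i}|\le e$.

A \emph{distributed controller} is any deterministic causal law of the following kind. The input $\tau_i(t)$ depends only on the public data and on the data, up to time $t$, of robot $i$ and of the robots with a directed path to $i$. Its memory, gains and messages are unrestricted.

\begin{definition}\label{def}
A distributed controller achieves \emph{robust load sharing} if the following hold for all admissible parameters, all tasks \eqref{eq:task} and all initial states of the plant.
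\begin{itemize}
\item[(P1)] For $D\equiv0$ there is a solution on $[0,\infty)$ with locally bounded inputs, and $e(t)\to0$ along every such solution.
\item[(P2)] Along every solution on $[0,\infty)$ for which $D$ is bounded and $D(t)\to0$, one has $\frac1t\int_0^te\to0$.
\end{itemize}
\end{definition}

Condition (P2) asks the team to recover, at least on average, from a perturbation that dies out.

\section{Distributed Adaptive Cooperation}\label{sec:design}
Fix a common constant $\lambda>0$, a common period $T>0$ with $T|S|<\pi$, and arbitrary gains $k_i>0$. Let $\Pi$ be the projection onto the ball of radius $R$, and put
\begin{gather*}
H=E(S+\lambda I),\qquad \phi(a)=(1+|a|^2)a,\\
\ell_0(a)=a-\Pi(a),\qquad \ell(a)=\max\{0,|a|^2-R^2\}\,a.
\end{gather*}

The scheme uses scalar, Lipschitz, $T$-periodic \emph{carriers}. One carrier $\psi_0$, with $1\le\psi_0\le2$, is public. Each edge $(i,j)$ has $p$ carriers $\psi_{ij,k}$ and nonzero vectors $a_{ij,k}\in\mathbb R^m$, known to its two endpoints. They form the $m\times p$ matrix
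\[
\Psi_{ij}(t)=[\,a_{ij,1}\psi_{ij,1}(t),\dots,a_{ij,p}\psi_{ij,p}(t)\,].
\]
Each carrier is required to have a \emph{corner}: a time at which it is not differentiable while all the other carriers are. For example, take
\[
\psi_0=1+\Big|\sin\frac{\pi t}{T}\Big|,\qquad
\psi_{ij,k}=\Big|\sin\frac{\pi(t-t_{ij,k})}{T}\Big|
\]
with distinct $t_{ij,k}\in(0,T)$. Independent uniform choices of these numbers are distinct almost surely.

\subsection{Distributed cooperative task allocation}
Every robot, informed or not, fits an estimate $\hat w_i$ to the motion that it observes:
\begin{align}
\nu_i&=\dot r-\lambda(x_i-r)+H\hat w_i,\qquad s_i=\dot x_i-\nu_i,\label{eq:nu}\\
\dot{\hat w}_i&=S\hat w_i+\psi_0H^Ts_i-\ell_0(\hat w_i).\label{eq:w}
\end{align}
If $\hat w_i=w$, then $\nu_i=\dot x_d-\lambda(x_i-x_d)$ is the usual reference velocity. The derivative $\dot\nu_i$ is available without accelerations. All robots run the same stable filter on the same motion, so their estimates approach one another without messages. The informed robots will steer this common estimate by pushing on the object.

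\subsection{Internal wrench regulation}
Robot $i$ keeps an estimate $\hat\vartheta_i$ of the object parameters. This is the only quantity that it transmits. With $Y_{o,i}=Y_o(x_i,\dot x_i,\nu_i,\dot\nu_i)$, its commanded wrench is
\begin{align}
F_{c,i}={}&\beta_iY_{o,i}\hat\vartheta_i+\sum_{j\in\mathcal N_i}\Psi_{ij}(\hat\vartheta_j-\hat\vartheta_i)\nonumber\\
&-b_i\psi_0H(\hat w_i-w)-k_i\phi(s_i).\label{eq:Fc}
\end{align}
The estimate is updated by
\begin{align}
\dot{\hat\vartheta}_i&=-\Phi_i^Ts_i-\ell(\hat\vartheta_i),\label{eq:vt}\\
\Phi_i&=\beta_iY_{o,i}-\sum_{j\in\mathcal N_i}\Psi_{ij}+\sum_{l:\,i\in\mathcal N_l}\Psi_{li}.\label{eq:Phi}
\end{align}
The last sum lets a sender read the wrenches applied by its receivers. Put $\tilde\vartheta_i=\hat\vartheta_i-\vartheta$. Collecting the two terms that belong to each edge gives
\begin{equation}\label{eq:key}
\sum_i\Phi_i\tilde\vartheta_i=\sum_i\beta_iY_{o,i}\tilde\vartheta_i+\sum_{(i,j)\in\mathcal E}\Psi_{ij}(\hat\vartheta_j-\hat\vartheta_i).
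\end{equation}

\begin{remark}
The left side of \eqref{eq:key} is the wrench that the update laws cancel in a Lyapunov derivative. Each edge term on the right can be applied by the receiver alone. This identity replaces the usual Lyapunov inequality for a directed Laplacian.
\end{remark}

\subsection{Distributed adaptive control}
Put $u_i=K_i\nu_i$ and $\sigma_i=v_i-u_i$, so that $J_i\sigma_i=s_i$. From now on $Y_i$ without arguments means $Y_i(q_i,v_i,u_i,\dot u_i)$. The input is
\begin{equation}\label{eq:tau}
\tau_i=Y_i\hat\theta_i+J_i^TF_{c,i}-k_i\phi(\sigma_i).
\end{equation}

The wrench sensor separates the robot's own dynamics from the load. Let $P_i(q_i,v_i)$ be the regressor of the momentum $M_iv_i$. The matrix $B_i=Y_i(q_i,v_i,v_i,\dot v_i)-\dot P_i$ depends only on $(q_i,v_i)$, because the acceleration terms cancel. Define
\begin{align}
\dot Z_i&=-Z_i-P_i+B_i,& W_i&=P_i+Z_i,\label{eq:Z}\\
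\dot y_i&=-y_i+\tau_i-J_i^TF_i,& \epsilon_i&=W_i\hat\theta_i-y_i,\label{eq:y}
\end{align}
and use the composite update
\begin{equation}\label{eq:th}
\dot{\hat\theta}_i=-Y_i^T\sigma_i-W_i^T\epsilon_i-\ell(\hat\theta_i).
\end{equation}
Let $\tilde\theta_i=\hat\theta_i-\theta_i$ and $\chi_i=W_i\theta_i-y_i$. Then \eqref{eq:arm} gives
\begin{equation}\label{eq:filt}
\begin{gathered}
\dot W_i+W_i=Y_i(q_i,v_i,v_i,\dot v_i),\\
\dot\chi_i=-\chi_i+d_{\tau,i},\qquad \epsilon_i=W_i\tilde\theta_i+\chi_i.
\end{gathered}
\end{equation}

The measured wrench enters only through \eqref{eq:y}, so there is no algebraic loop. Let $X$ collect all plant and controller states. The closed-loop vector field and the error $e$ are locally Lipschitz functions of $(t,X,r,\dot r,\ddot r,w,D)$, and they are $T$-periodic in the first argument.

\section{Stability and Convergence Analysis}
For the analysis only, robot 1 serves as a reference. Define
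\begin{gather*}
s=s_1,\qquad \nu=\dot x-s,\qquad \tilde w=\hat w_1-w,\\
\Delta_i=\hat w_i-\hat w_1,\qquad \delta_i=s_i-s,\qquad \bar\sigma_i=\sigma_i-K_i\delta_i,
\end{gather*}
and $\bar Y_o=Y_o(x,\dot x,\nu,\dot\nu)$. Then $J_i\bar\sigma_i=s$ for every $i$. Equations \eqref{eq:arm}, \eqref{eq:obj} and \eqref{eq:tau} become
\begin{align}
M_i\dot{\bar\sigma}_i+C_i\bar\sigma_i&=Y_i\tilde\theta_i+J_i^T(F_{c,i}-F_i)-k_i\phi(\sigma_i)+\rho_i,\label{eq:cl1}\\
M_o\dot s+C_os&=\textstyle\sum_iF_i+d_o-\bar Y_o\vartheta,\label{eq:cl2}
\end{align}
where $\rho_i=d_{\tau,i}-M_i\frac{d}{dt}(K_i\delta_i)-C_iK_i\delta_i$.

With $b=\sum_ib_i$, consider
\begin{equation}\label{eq:V}
2V=s^TM_os+b|\tilde w|^2+\sum_i\big(\bar\sigma_i^TM_i\bar\sigma_i+|\tilde\theta_i|^2+|\tilde\vartheta_i|^2\big).
\end{equation}
In $\dot V$ the contact wrenches cancel, because $J_i\bar\sigma_i=s$. By \eqref{eq:Fc} and \eqref{eq:key},
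\begin{align*}
\sum_iF_{c,i}={}&\sum_i\big[\Phi_i\tilde\vartheta_i+\beta_iY_{o,i}\vartheta-k_i\phi(s_i)\big]\\
&-b\psi_0H\tilde w-\sum_ib_i\psi_0H\Delta_i.
\end{align*}
Moreover, \eqref{eq:filt} gives $-\tilde\theta_i^TW_i^T\epsilon_i\le\frac12|\chi_i|^2-\frac12|\epsilon_i|^2$. Skew symmetry and the updates \eqref{eq:w}, \eqref{eq:vt}, \eqref{eq:th} now yield
\begin{equation}\label{eq:Vdot}
\dot V\le-\mathcal D+\mathcal R,
\end{equation}
where
\begin{align}
\mathcal D={}&b\,\tilde w^T\ell_0(\hat w_1)+\sum_i\Big[k_is_i^T\phi(s_i)+k_i\sigma_i^T\phi(\sigma_i)\nonumber\\
&\quad+\tfrac12|\epsilon_i|^2+\tilde\theta_i^T\ell(\hat\theta_i)+\tilde\vartheta_i^T\ell(\hat\vartheta_i)\Big],\label{eq:Dis}\\
\mathcal R={}&s^Td_o+\sum_i\Big[\beta_is^T(Y_{o,i}-\bar Y_o)\vartheta-b_i\psi_0s^TH\Delta_i\nonumber\\
&\quad+\bar\sigma_i^T\rho_i+\tfrac12|\chi_i|^2+\delta_i^T\big(k_i\phi(s_i)-\Phi_i\tilde\vartheta_i\big)\nonumber\\
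&\quad+(K_i\delta_i)^T\big(k_i\phi(\sigma_i)-Y_i\tilde\theta_i\big)\Big].\label{eq:Rem}
\end{align}
The true parameters and $w$ lie in the ball of radius $R$. Hence each leakage term in \eqref{eq:Dis} is nonnegative and, for $b>0$, vanishes only if the leakage itself vanishes. The remainder $\mathcal R$ is zero when $D$, $\Delta_i$ and $\chi_i$ are zero.

To include the disagreements that generate the modulated wrenches, put
\[
\bar e=e+\sum_i|\hat w_i-w|+\sum_{i,j}|\hat\vartheta_i-\hat\vartheta_j|.
\]

\begin{theorem}\label{th:suf}
Let Assumptions \ref{as:kin}--\ref{as:task} hold. Let $\mathcal G$ be weakly connected, let at least one robot be informed, and apply the controller of Section \ref{sec:design}. Fix the parameters, the task, a compact set of initial states $X(0)$ and a number $\bar d$. Then the following hold for all perturbations with $\sup|D|\le\bar d$.
\begin{itemize}
\item[1)] Solutions exist on $[0,\infty)$. Their states, inputs and wrenches have a common bound.
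\item[2)] For each $\varepsilon>0$ there is a common constant $C_\varepsilon$ such that, whenever $0\le t_1\le t_2$,
\begin{equation}\label{eq:main}
\int_{t_1}^{t_2}\bar e\le\varepsilon(t_2-t_1)+C_\varepsilon\Big(1+\int_{t_1}^{t_2}|D|\Big).
\end{equation}
\item[3)] If $D$ is integrable and $D(t)\to0$, then $\bar e(t)\to0$.
\end{itemize}
In particular, the controller achieves robust load sharing.
\end{theorem}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

Neither condition on the network can be removed.

\begin{theorem}\label{th:nec}
Let Assumptions \ref{as:kin}--\ref{as:task} hold, and let a distributed controller satisfy (P1). Then some robot is informed. If $\mathcal G$ is not weakly connected, there are an admissible object, a task and a closed-loop solution such that $D$ is bounded, $D(t)\to0$, and
\[
\liminf_{t\to\infty}\frac1t\int_0^t|F_{I,i}|>0\quad\text{for every }i.
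\]
\end{theorem}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

Since $|F_{I,i}|\le e$, the two theorems give the main result.

\begin{corollary}\label{cor}
Under Assumptions \ref{as:kin}--\ref{as:task}, robust load sharing is achievable if and only if $\mathcal G$ is weakly connected and at least one robot is informed. In particular, $N-1$ one-way links are necessary, and every orientation of every tree suffices.
\end{corollary}

The last theorem shows where the spanning tree is needed. Consider nonredundant robots in coordinates with $q_i=x$ and $J_i=I$. Let $D=0$, and take the set-point task $r=0$, $S=0$, $E=I$. Let the static load be $g_o(x)+\gamma$ with an unknown constant $\gamma\in\mathbb R^m$. Call a distributed controller \emph{smooth and time-invariant} if it has finite-dimensional states $z_i$ and the following form. Both $\dot z_i$ and $\tau_i$ are $C^1$ functions of $x,\dot x$ and of $(z_j,b_jw)$, where $j$ ranges over $i$ and the robots with a directed path to $i$. The rate $\dot z_i$ may also have the wrenches $F_j$ of these robots as arguments.

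\begin{theorem}\label{th:ti}
In this setting, suppose that for $(\gamma,w)$ in a nonempty open set a smooth time-invariant controller yields a closed-loop equilibrium with $e=0$, depending continuously on $(\gamma,w)$. Suppose that the linearization is nonsingular, for instance Hurwitz, at one of these equilibria. Then $\mathcal G$ has a directed spanning tree rooted at an informed robot.
\end{theorem}
\begin{proof}
The proof is given in Appendix C.
\end{proof}

\section{Illustrative Cases}\label{sec:ex}
The cases below are analytical. No simulations are reported.

\subsection{Systems that satisfy the assumptions}
The planar robot of \cite{ren} is a differential-drive base with a three-link arm mounted ahead of the axle. Take $x\in\mathbb R^3$, with the object angle unwrapped, and describe the robot by $x_i$ and its three joint angles modulo $2\pi$. Then $h_i$ is a projection with compact fibers. The columns of $J_i$ for the two wheels and the first joint have trigonometric entries and a constant nonzero determinant. Their inverse, padded with zero rows, is a valid $K_i$. The dynamic coefficients are also trigonometric, so Assumptions \ref{as:kin} and \ref{as:dyn} hold globally.

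For spatial six-joint arms, let the position and Euler angles $\xi$ of the object range over a bounded open box. Suppose that the Euler angles and one branch of each inverse kinematics are smooth and nonsingular on its closure. Introduce $x\in\mathbb R^6$ by $\xi_k=\xi_k^0+\kappa_k\arctan x_k$. This change of variables has bounded derivatives of every order, so both assumptions hold. Boundedness of the $x_i$ then means that the arms stay in their nonsingular regions. The task and the perturbation are expressed in the coordinates $x$.

\subsection{An informed robot that cannot transmit}
Let $N=3$ and $\mathcal E=\{(3,1),(3,2)\}$, and let only robot 3 be informed. Robots 1 and 2 receive no messages, and the graph has no directed spanning tree. For $i=1,2$ the laws reduce to
\begin{align*}
F_{c,i}&=\beta_iY_{o,i}\hat\vartheta_i-k_i\phi(s_i),\\
\dot{\hat\vartheta}_i&=-(\beta_iY_{o,i}+\Psi_{3i})^Ts_i-\ell(\hat\vartheta_i).
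\end{align*}
For $D\equiv0$, both robots recover $w$ and reach their exact shares, and the modulated wrenches of robot 3 vanish. Theorem \ref{th:ti} rules out its class of controllers on this graph. If either link is deleted, no distributed controller achieves robust load sharing.

\subsection{Small errors in the kinematics}
Suppose that the true kinematics is $x=h_i(q_i)-\eta h_i'(q_i)$, where $h_i'$ is a smooth map with reduced Jacobian $J_i'$. This is \eqref{eq:arm}--\eqref{eq:grasp} with $d_i=\eta h_i'(q_i)$ and $d_{\tau,i}=\eta J_i'^TF_i$.

Let $\mathcal K$ be a compact set that contains the trajectories of Theorem \ref{th:suf} for $\bar d=1$. For small $|\eta|$, the true Jacobians have full rank on a compact neighborhood of $\mathcal K$, and $|D|\le c|\eta|<1$ there. The state bound in Lemma \ref{lem:bd} holds on every interval $[0,t]$ on which $|D|\le1$, so the state cannot leave this neighborhood. By \eqref{eq:main}, the long-run mean of $e$ is at most $\varepsilon+cC_\varepsilon|\eta|$ for every $\varepsilon>0$. It therefore tends to zero with $\eta$.

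\section{Conclusion}
For tightly coupled robots with wrench sensors, a common clock and the model and task of Assumptions \ref{as:kin}--\ref{as:task}, the directions of the links do not affect whether robust load sharing is possible. Weak connectivity and one informed robot are exactly what is needed. The constant $C_\varepsilon$ comes from a compactness argument, so no convergence rate is established. Under persistent perturbations, the errors are shown to be small only in time average. Delays, switching links and large kinematic errors are not covered.

\appendices
\section{Proof of Theorem \ref{th:suf}}
Constants may depend on the design and on the data fixed in the theorem, but not on the particular solution. Put
\[
\mu=|D|+\textstyle\sum_i(|\Delta_i|+|\chi_i|).
\]
The first lemma shows that $\mu$ is controlled by $D$, whatever the object does.

\begin{lemma}\label{lem:mu}
On the interval of existence, $\mu\le c$ and
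\begin{gather}
\int_{t_1}^{t_2}\mu\le c\Big(1+\int_{t_1}^{t_2}|D|\Big),\label{eq:mu}\\
|\delta_i|+|\dot\delta_i|+|\nu_i-\nu|+|\dot\nu_i-\dot\nu|\le c\mu.\label{eq:delta}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:grasp} and \eqref{eq:nu},
\begin{equation}\label{eq:deltai}
\delta_i=\dot d_i-\dot d_1+\lambda(d_i-d_1)-H\Delta_i.
\end{equation}
Write $\Delta=\Delta_i$ and $z=\ell_0(\hat w_i)-\ell_0(\hat w_1)$. A projection onto a closed convex set is firmly nonexpansive, and so is its complement $\ell_0$. Hence $\Delta^Tz\ge|z|^2$ and $|z|\le|\Delta|$. From \eqref{eq:w},
\begin{equation}\label{eq:Delta}
\dot\Delta=(S-\psi_0H^TH)\Delta-z+n,\qquad |n|\le c|D|.
\end{equation}

The matrix $S+\lambda I$ is invertible and commutes with $S$, so $(H,S)$ is observable. Since $S$ is skew-symmetric, $A=S-H^TH$ is Hurwitz. Choose $\Gamma>0$ with $A^T\Gamma+\Gamma A=-2I$. Using $1\le\psi_0\le2$ and Young's inequality,
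\begin{align*}
\tfrac{d}{dt}\tfrac12|\Delta|^2&\le-|H\Delta|^2-|z|^2+c|\Delta||D|,\\
\tfrac{d}{dt}\tfrac12\Delta^T\Gamma\Delta&\le-\tfrac12|\Delta|^2+c\big(|H\Delta|^2+|z|^2+|\Delta||D|\big).
\end{align*}
Add a large multiple of the first inequality to the second. This gives a positive definite quadratic form $\Theta(\Delta)$ with $\dot\Theta\le-2a\Theta+c\sqrt\Theta\,|D|$ for some $a>0$. Therefore
\[
|\Delta(t)|\le c\,\mathrm e^{-a(t-t_1)}|\Delta(t_1)|+c\int_{t_1}^t\mathrm e^{-a(t-t')}|D(t')|\,dt'.
\]
By \eqref{eq:filt}, $\chi_i$ satisfies an estimate of the same form. Taking $t_1=0$ gives $\mu\le c$, and integration then gives \eqref{eq:mu}. Finally, \eqref{eq:delta} follows from \eqref{eq:deltai}, \eqref{eq:Delta} and $\nu_i-\nu=\dot d_i-\delta_i$.
\end{proof}

\begin{lemma}\label{lem:bd}
Statement 1) of Theorem \ref{th:suf} holds, and
\begin{equation}\label{eq:int}
\int_{t_1}^{t_2}(\mathcal D+\mu)\le c\Big(1+\int_{t_1}^{t_2}|D|\Big).
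\end{equation}
\end{lemma}
\begin{proof}
Let
\[
\zeta=1+|x|+|\hat w_1|+\sum_i\big(|s_i|+|\sigma_i|+|\hat\theta_i|+|\hat\vartheta_i|\big).
\]
By \eqref{eq:nu}, \eqref{eq:w}, Lemma \ref{lem:mu} and Assumption \ref{as:kin}, each of $\hat w_i$, $\nu_i$, $\dot x_i$, $\dot\nu_i$, $u_i$, $v_i$ and $\bar\sigma_i$ has norm at most $c\zeta$. Also $|\dot u_i|\le c\zeta^2$. The regressors are affine in their last argument, and their Coriolis part is bilinear in the two middle arguments. Assumption \ref{as:dyn} and \eqref{eq:delta} therefore give
\begin{gather*}
|M_i|+|M_o|\le c,\qquad |Y_i|+|\Phi_i|\le c\zeta^2,\\
|Y_{o,i}-\bar Y_o|\le c\mu\zeta^2,\qquad |\rho_i|\le c\mu\zeta.
\end{gather*}
Applying these bounds to each term of \eqref{eq:Rem} yields
\begin{equation}\label{eq:Rb}
|\mathcal R|\le c\mu\zeta^3.
\end{equation}
The dissipation has quartic growth:
\[
\mathcal D\ge c^{-1}\sum_i\big(|s_i|^4+|\sigma_i|^4+|\hat\theta_i|^4+|\hat\vartheta_i|^4\big)-c.
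\]

Next, $\hat w_1^T\ell_0(\hat w_1)\ge|\hat w_1|^2-R|\hat w_1|$, and $\dot x+\lambda x-s-H\hat w_1$ is bounded. Young's inequality gives
\begin{align*}
\tfrac{d}{dt}|\hat w_1|^4&\le-|\hat w_1|^4+c(1+|s|^4),\\
\tfrac{d}{dt}|x|^4&\le-\lambda|x|^4+c(1+|s|^4+|\hat w_1|^4).
\end{align*}
Set $U=V+\kappa_1|\hat w_1|^4+\kappa_2|x|^4$. Choose $\kappa_1>0$ small, and then $\kappa_2>0$ small relative to $\kappa_1$. By \eqref{eq:Vdot} and \eqref{eq:Rb}, $\dot U\le-c^{-1}\zeta^4+c\zeta^3$. Since $U\le c\zeta^4$, it follows that $\dot U\le-c^{-1}U+c$. Thus $U$ is uniformly bounded.

This bounds $x$, every $x_i$ and all the estimates. By Assumption \ref{as:kin}, $q_i$ stays in a compact set. On these sets $M_i$ and $M_o$ are uniformly positive definite, so \eqref{eq:V} bounds $s$ and $\bar\sigma_i$, and hence the velocities. The inputs, wrenches and accelerations are then bounded. So are the states of the stable filters \eqref{eq:Z} and \eqref{eq:y}. Solutions therefore exist for all $t\ge0$.

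Now $V$ and $\zeta$ are bounded. Integrating \eqref{eq:Vdot} and using \eqref{eq:Rb} and \eqref{eq:mu} proves \eqref{eq:int}.
\end{proof}

The next lemma is the only place where connectivity and the corners are used.

\begin{lemma}\label{lem:zero}
Consider a bounded solution of the unperturbed closed loop on all of $\mathbb R$, for a task with bounded $r\in C^3$. If $\mathcal D\equiv0$ and $\mu\equiv0$, then $\bar e\equiv0$.
\end{lemma}
\begin{proof}
\emph{Step 1: the commanded wrenches are applied.} By \eqref{eq:Dis}, $s_i=0$, $\sigma_i=0$ and $\epsilon_i=0$, and the leakages vanish. Hence $\hat\theta_i$ and $\hat\vartheta_i$ are constant. All $\hat w_i$ coincide, and $\dot{\tilde w}=S\tilde w$.

By \eqref{eq:filt}, $W_i\tilde\theta_i\equiv0$. Since $u_i=v_i$, we obtain $Y_i\tilde\theta_i=(\dot W_i+W_i)\tilde\theta_i=0$. Equation \eqref{eq:cl1} reduces to $J_i^T(F_{c,i}-F_i)=0$. The matrix $J_i^T$ is injective, so $F_i=F_{c,i}$. Also $Y_{o,i}=\bar Y_o$. Thus \eqref{eq:cl2} becomes
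\begin{equation}\label{eq:lim}
\bar Y_o\sum_i\beta_i\tilde\vartheta_i+\sum_{(i,j)\in\mathcal E}\Psi_{ij}(\hat\vartheta_j-\hat\vartheta_i)-b\psi_0H\tilde w\equiv0.
\end{equation}

\emph{Step 2: the terms of \eqref{eq:lim} vanish separately.} Since $s=0$,
\begin{equation}\label{eq:xlim}
\dot x=\dot r-\lambda(x-r)+H\hat w_1.
\end{equation}
Hence $x$ is $C^3$, and $\bar Y_o=Y_o(x,\dot x,\dot x,\ddot x)$ is $C^1$.

At a corner of $\psi_{ij,k}$, every summand of \eqref{eq:lim} that does not contain this carrier is differentiable. The remaining summand $a_{ij,k}\psi_{ij,k}(t)(\hat\vartheta_j-\hat\vartheta_i)_k$ must be differentiable as well. This forces $(\hat\vartheta_j-\hat\vartheta_i)_k=0$. Thus $\hat\vartheta_i=\hat\vartheta_j$ on every edge. By weak connectivity, all the $\hat\vartheta_i$ are equal.

Let $t_0$ be a corner of $\psi_0$. The product $\psi_0H\tilde w$ is differentiable by \eqref{eq:lim}, because $b>0$. Its smooth factor $H\tilde w$ must therefore vanish at every time $t_0+kT$, so
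\[
H\mathrm e^{kTS}\tilde w(t_0)=0,\qquad k=0,1,2,\dots
\]
The matrix $S$ is diagonalizable, and $T|S|<\pi$ makes $z\mapsto\mathrm e^{Tz}$ injective on its spectrum. By interpolation, $S$ is a polynomial in $\mathrm e^{TS}$. Hence $HS^k\tilde w(t_0)=0$ for all $k\ge0$, and observability gives $\tilde w\equiv0$. Equation \eqref{eq:lim} now gives $\bar Y_o\tilde\vartheta_i\equiv0$ for every $i$.

\emph{Step 3: tracking and sharing.} With $\hat w_1=w$, equation \eqref{eq:xlim} reads $\dot x-\dot x_d=-\lambda(x-x_d)$. The difference $x-x_d$ is bounded on $\mathbb R$, so it is zero. Finally, $F_i=F_{c,i}=\beta_i\bar Y_o\vartheta=\beta_iF_d$.
\end{proof}

\begin{lemma}\label{lem:cpt}
For each $\varepsilon>0$ there is an integer $L\ge1$ with the following property. Along every solution in Theorem \ref{th:suf}, if $t\ge L$ and
\begin{equation}\label{eq:good}
|D(t)|\le\frac1L,\qquad\int_{t-L}^{t+L}(\mathcal D+\mu)\le\frac1L,
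\end{equation}
then $\bar e(t)\le\varepsilon$.
\end{lemma}
\begin{proof}
Otherwise, for every $n$ there are a solution and a time $t_n\ge n$ that satisfy \eqref{eq:good} with $L=n$, while $\bar e(t_n)>\varepsilon$. Write $t_n=j_nT+t_n'$ with $j_n$ an integer and $0\le t_n'<T$. Shift the $n$th solution, its task and its perturbation by $j_nT$. The carriers are unchanged.

By Lemma \ref{lem:bd}, the shifted states are uniformly bounded and uniformly Lipschitz. The same holds for the shifts of $w$, of $r$ and of the first three derivatives of $r$. By the Arzel\`a--Ascoli theorem, a subsequence of all these functions converges locally uniformly on $\mathbb R$, and $t_n'\to t'$.

The shifted perturbations are bounded and tend to zero in $L^1$ on compact intervals. Passing to the limit in the integral form of the equations gives a bounded solution of the unperturbed closed loop with a $C^3$ task. The functions $\mathcal D$ and $\mu-|D|$ are nonnegative and continuous in the state and the task. By \eqref{eq:good}, they vanish on the limit. Lemma \ref{lem:zero} gives $\bar e(t')=0$. But the $n$th perturbation at time $t_n$ tends to zero, so continuity gives $\bar e(t')\ge\varepsilon$. This is a contradiction.
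\end{proof}

\begin{proof}[Completion of the proof]
Fix $\varepsilon$ and take $L$ from Lemma \ref{lem:cpt}. If $t\in[t_1+L,t_2-L]$ and $\bar e(t)>\varepsilon$, one of the inequalities \eqref{eq:good} fails. By Markov's inequality and Fubini's theorem, the set $\{t\in[t_1,t_2]:\bar e(t)>\varepsilon\}$ has measure at most
\[
2L+L\int_{t_1}^{t_2}|D|+2L^2\int_{t_1}^{t_2}(\mathcal D+\mu).
\]
Since $\bar e$ is uniformly bounded, \eqref{eq:int} gives \eqref{eq:main}.

If $D$ is integrable, so is $\mathcal D+\mu$. If also $D(t)\to0$, then \eqref{eq:good} holds for all large $t$. This proves statement 3), and hence (P1). For (P2), take $t_1=0$ in \eqref{eq:main} and divide by $t_2$. Let $t_2\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{remark}
Smooth carriers suffice when $r$ is a trigonometric polynomial. Let $\Omega$ be the additive group generated by the frequencies of $r$ and $S$. Choose $\omega>0$ such that no nonzero integer multiple of $\omega$ lies in $\Omega$. Take $T=2\pi/\omega$ and $\psi_0=(3+\sin\omega t)/2$, and use the edge carriers $\sin k\omega t$ with distinct integers $k\ge2$. Only Step 2 of Lemma \ref{lem:zero} changes. The bounded solution of \eqref{eq:xlim} is a trigonometric polynomial, so $\bar Y_o$ is almost periodic with frequencies in $\Omega$. The cosets $k\omega+\Omega$ are disjoint. The Fourier--Bohr coefficients of \eqref{eq:lim} at $k\omega$ give $\hat\vartheta_i=\hat\vartheta_j$ on the edges. Those in $\omega+\Omega$ give $H\tilde w\equiv0$, and hence $\tilde w\equiv0$.
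\end{remark}

\section{Proof of Theorem \ref{th:nec}}
\begin{proof}
Suppose that no robot is informed. Then the closed loop does not depend on $w$. Applying (P1) to one solution, first with $w=0$ and then with $w\ne0$, gives $Ew(t)\to0$. A trigonometric polynomial that tends to zero is identically zero. This contradicts observability.

Now let $\mathcal V$ be the disjoint union of nonempty sets $\mathcal A$ and $\mathcal B$ with no edge between them. Fix admissible parameters. Take $w=0$ and a smooth periodic $r$ for which the wrench $F_d$ of the object $\vartheta$ is not identically zero. Such an $r$ exists because $M_o$ is invertible and $\ddot r(0)$ can be chosen freely for given $r(0)$ and $\dot r(0)$.

Run the unperturbed closed loop twice from the same initial state. Run $A$ uses the object $\vartheta$, and run $B$ uses $\vartheta/2$. By (P1),
\begin{equation}\label{eq:runs}
F_i^A-\beta_iF_d\to0,\qquad F_i^B-\tfrac12\beta_iF_d\to0.
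\end{equation}
In both runs the position and velocity errors tend to zero. By \eqref{eq:obj} and \eqref{eq:runs}, so do the acceleration errors. Hence $x^B-x^A$ and its first two derivatives are bounded and tend to zero.

Construct a third run with the admissible object $\alpha\vartheta$, where
\[
\alpha=\sum_{i\in\mathcal A}\beta_i+\frac12\sum_{i\in\mathcal B}\beta_i\in\big(\tfrac12,1\big).
\]
Let the object follow $x^A$. Let the robots in $\mathcal A$ repeat all their signals from run $A$, and let those in $\mathcal B$ repeat all their signals from run $B$. Set $d_{\tau,i}=0$ and
\begin{gather*}
d_i=0\ \ (i\in\mathcal A),\qquad d_i=x^B-x^A\ \ (i\in\mathcal B),\\
d_o=\alpha\sum_{i\in\mathcal V}F_i^A-\sum_{i\in\mathcal A}F_i^A-\sum_{i\in\mathcal B}F_i^B.
\end{gather*}
Equations \eqref{eq:arm} and \eqref{eq:grasp} hold by construction. Equation \eqref{eq:obj} holds because its left side equals $\alpha\sum_iF_i^A$. The control laws hold because the inputs of each group depend only on public data and on that group's own history. Thus the third run is a closed-loop solution.

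Its perturbation is bounded, and it tends to zero by \eqref{eq:runs} and the choice of $\alpha$. However,
\[
F_{I,i}=\begin{cases}\beta_i(1-\alpha)F_d+o(1),&i\in\mathcal A,\\ \beta_i(\frac12-\alpha)F_d+o(1),&i\in\mathcal B.\end{cases}
\]
The function $|F_d|$ is continuous, periodic and not identically zero, so its mean is positive.
\end{proof}

\section{Proof of Theorem \ref{th:ti}}
The proof is a dimension count, in the spirit of the rank test for decentralized integral control in \cite[Theorem 1]{andreasson}.

\begin{proof}
Let $F_i^0$ be $\tau_i-g_i$ evaluated at $\dot x=0$. Let $f_i$ be the right side of the equation for $\dot z_i$, evaluated at $\dot x=0$ and $F_j=F_j^0$. When $\dot x=0$,
\[
\Big(M_o+\sum_iM_i\Big)\ddot x=\sum_iF_i^0-g_o-\gamma,\qquad F_i=F_i^0-M_i\ddot x.
\]
The equilibria are therefore the zeros of
\[
\Xi(z,x)=\Big(f_1,\dots,f_N,\ \sum_iF_i^0-g_o-\gamma\Big).
\]
Work at the equilibrium with nonsingular linearization. A vector in the kernel of $d\Xi$, together with a zero velocity variation, produces no first-order variation of $\ddot x$, $F_j-F_j^0$ or $\dot z$. It thus lies in the kernel of the linearization and is zero. Hence $d\Xi$ is invertible. By the implicit function theorem, the equilibrium is locally a $C^1$ function of $(\gamma,w)$. Along this family,
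\begin{equation}\label{eq:eq}
x=w,\qquad F_i^0=\beta_i(g_o(w)+\gamma).
\end{equation}

Call a nonempty set $\mathcal A$ of robots \emph{closed} if it receives no edge from outside. For such a set, $f_{\mathcal A}=(f_i)_{i\in\mathcal A}$ and the $F_i^0$ with $i\in\mathcal A$ involve only the state variables $(z_{\mathcal A},x)$. The rows of $df_{\mathcal A}$ are independent, since they are rows of $d\Xi$. Hence, on the space of $(z_{\mathcal A},x)$,
\begin{equation}\label{eq:ker}
\dim\ker df_{\mathcal A}=m.
\end{equation}

Suppose that a closed set $\mathcal A$ contains no informed robot. Then its functions $f_{\mathcal A}$ and $F_i^0$ depend on neither $\gamma$ nor $w$ explicitly. The derivative of $(\gamma,w)\mapsto(z_{\mathcal A},x)$ takes values in $\ker df_{\mathcal A}$, and it is injective by \eqref{eq:eq}. This gives $2m\le m$, a contradiction.

Suppose next that $\mathcal A$ and $\mathcal B$ are disjoint closed sets. Their union is closed. Since $\partial_\gamma x=0$, the vectors
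\[
\big((\partial_\gamma z_{\mathcal A})a,\ (\partial_\gamma z_{\mathcal B})a',\ 0\big),\qquad a,a'\in\mathbb R^m,
\]
lie in $\ker df_{\mathcal A\cup\mathcal B}$. By \eqref{eq:eq}, both $\partial_\gamma z_{\mathcal A}$ and $\partial_\gamma z_{\mathcal B}$ are injective. These vectors thus span a space of dimension $2m$, which contradicts \eqref{eq:ker}.

The strongly connected components without incoming edges are closed and pairwise disjoint. There is therefore exactly one such component, and it contains an informed robot. Every robot can be reached from it, so this informed robot is the root of a directed spanning tree.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ren} Y. Ren and S. Hirche, ``Fully distributed cooperation for networked uncertain mobile manipulators,'' arXiv:1809.07642, 2018.
\bibitem{walker} I. D. Walker, R. A. Freeman, and S. I. Marcus, ``Analysis of motion and internal loading of objects grasped by multiple cooperating manipulators,'' \emph{Int. J. Robot. Res.}, vol. 10, 1991.
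\bibitem{erhart} S. Erhart and S. Hirche, ``Internal force analysis and load distribution for cooperative multi-robot manipulation,'' \emph{IEEE Trans. Robot.}, vol. 31, 2015.
\bibitem{rigidity} C. K. Verginis, D. Zelazo, and D. V. Dimarogonas, ``Cooperative manipulation via internal force regulation: A rigidity theory perspective,'' arXiv:1911.01297.
\bibitem{verginis} C. K. Verginis, M. Mastellaro, and D. V. Dimarogonas, ``Robust cooperative manipulation without force/torque measurements: Control design and experiments,'' arXiv:1710.11088.
\bibitem{culbertson} P. Culbertson, J.-J. Slotine, and M. Schwager, ``Decentralized adaptive control for collaborative manipulation of rigid bodies,'' \emph{IEEE Trans. Robot.}, vol. 37, 2021.
\bibitem{ants} Z. Wang and M. Schwager, ``Force-amplifying N-robot transport system (Force-ANTS) for cooperative planar manipulation without communication,'' \emph{Int. J. Robot. Res.}, vol. 35, 2016.
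\bibitem{renbeard} W. Ren and R. W. Beard, ``Consensus seeking in multiagent systems under dynamically changing interaction topologies,'' \emph{IEEE Trans. Autom. Control}, vol. 50, 2005.
\bibitem{andreasson} M. Andreasson, D. V. Dimarogonas, H. Sandberg, and K. H. Johansson, ``Distributed PI-control with applications to power systems frequency control,'' arXiv:1311.0116.
\bibitem{anderson} B. D. O. Anderson and J. B. Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Trans. Autom. Control}, vol. 26, 1981.
\bibitem{gong} Z. Gong and M. Aldeen, ``Stabilization of decentralized control systems,'' \emph{J. Math. Syst. Estim. Control}, vol. 7, 1997.
\bibitem{liu} F. Liu, L. Wang, D. Fullmer, and A. S. Morse, ``Distributed feedback control of multi-channel linear systems,'' arXiv:1912.03890.
\bibitem{tuladhar} A. Tuladhar, H. Jin, T. Unger, and K. Mauch, ``Control of parallel inverters in distributed AC power systems with consideration of line impedance effect,'' \emph{IEEE Trans. Ind. Appl.}, vol. 36, 2000.
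\bibitem{sl87} J.-J. E. Slotine and W. Li, ``On the adaptive control of robot manipulators,'' \emph{Int. J. Robot. Res.}, vol. 6, 1987.
\bibitem{sl89} J.-J. E. Slotine and W. Li, ``Composite adaptive control of robot manipulators,'' \emph{Automatica}, vol. 25, 1989.
\bibitem{bai} H. Bai, M. Arcak, and J. T. Wen, ``Adaptive design for reference velocity recovery in motion coordination,'' \emph{Syst. Control Lett.}, vol. 57, 2008.
\bibitem{ioannou} P. A. Ioannou and J. Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.
\bibitem{wensing} P. M. Wensing and J.-J. E. Slotine, ``Cooperative adaptive control for cloud-based robotics,'' arXiv:1709.07112.
\end{thebibliography}

\end{document}
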